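\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}{\widehat{\sigma}}

\title{A Short Analysis of Greedy Variance Estimation for the LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy variance estimator of Kennedy and Ward estimates the noise level in
sparse linear regression by averaging the smaller half of a list of window
energies. We give a short, self-contained proof of their error bound under the
Restricted Isometry Property (RIP), with the same hypotheses, constants and
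probability. The idea is to compare the estimator with its own output on the
expected energies. One Gaussian likelihood ratio shows that the two are close
for every design and every signal, and what remains is a deterministic
inequality for two projections. We also correct a misprinted exponent in the
original statement.
\end{abstract}

\section{Introduction}

The penalty that theory recommends for the LASSO \cite{Tib96} depends on the
noise level, which usually has to be estimated from the data. Many estimators
of it begin by solving a LASSO problem; see \cite{RTF16} for a comparison.
Kennedy and Ward \cite{KW18} proposed a cheaper procedure. It cuts the columns
of the design into windows, measures the energy of the response in the span of
each window, and averages the smaller half of these energies. Their main result
\cite[Theorem 3]{KW18} bounds the error when the design has the RIP.

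The only earlier proof we know is the original one. It expands each energy into
a signal term, a noise term and a cross term. These are handled by three quoted
results: a near-orthogonality estimate for RIP matrices, the chi-squared bounds
of Laurent and Massart \cite{LM00}, and a Gaussian tail bound. Two union bounds
over the windows follow. A separate argument then shows that windows containing
signal cannot pull the estimate too far down.

The devices we use instead are familiar in other settings. Bounding a noncentral
chi-squared variable through its Laplace transform is classical; see Birg\'e
\cite[Lemma 8.1]{Bir01}. Jensen's inequality is used to control averages of
order statistics of dependent variables by Bellec, Lecu\'e and Tsybakov
\cite[Proposition E.1]{BLT18}. Our deterministic step starts from the
polarization argument of Cand\`es \cite[Lemma 2.1]{Can08}, which is applied to
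projections in \cite[Theorem 3]{DLBB09}, and from the standard splitting of a
sparse vector into blocks. None of these results is assumed below.

\subsection{Our Contribution}

The proof has two steps.
\begin{itemize}
\item We show that the estimator concentrates around the average of the smaller
half of the \emph{expected} energies (Proposition~\ref{prop:conc}). A single
inequality gives both tails and treats all windows alike. There is no cross
term to estimate and no union bound over the windows, and neither sparsity nor
the RIP is used.
\item We locate this center by comparing two windows with each other
(Proposition~\ref{prop:pair}). This step involves no probability.
\end{itemize}
The second step also closes two gaps in the original argument. Inequality (13)
of \cite{KW18} uses the RIP of order $s+L$, where $s$ is the sparsity and $L$ the
window size, although only order $s$ is assumed. Inequality (14) there has a
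factor $1+\delta$ where the singular value bound gives $(1-\delta)^{-1}$. Our
argument works at order $s$ and at every level $\delta$.

\subsection{Notation}

Norms are Euclidean and logarithms are natural. We write $\Omega_v$ for the
support of $v$, and $X_\Omega$ for the submatrix of $X$ with columns in $\Omega$.
The windows are $\Omega_j=\{(j-1)L+1,\dots,jL\}$ for $1\le j\le 2k$, where
$k=p/(2L)$ is an integer, as the algorithm of \cite{KW18} requires. The letter
$J$ always denotes a subset of $\{1,\dots,2k\}$ of size $k$, and
$\bar x_J=\frac1k\sum_{j\in J}x_j$. Thus $\min_J\bar x_J$ is the average of the
smaller half of $x_1,\dots,x_{2k}$.

\section{Problem Statement}

Throughout, $L\le n\le p$ and we observe
\[
y=X\beta+\eta,\qquad \eta\sim\N(0,\sigma^2I_n),
\]
where $X\in\R^{n\times p}$ is known, while $\beta\in\R^p$ and $\sigma>0$ are not.
The matrix $X$ has the RIP of order $s$ and level $\delta$ \cite{CT05} if
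\[
(1-\delta)\|z\|^2\le\|Xz\|^2\le(1+\delta)\|z\|^2
\qquad\text{for every $s$-sparse }z\in\R^p.
\]

Take a thin singular value decomposition $X_{\Omega_j}=U_j\Sigma_jV_j^T$ and set
$Z_j=U_jV_j^T\in\R^{n\times L}$. All we need is that the columns of $Z_j$ are
orthonormal, and that they span the range of $X_{\Omega_j}$ when that matrix has
rank $L$. The problem is to bound the error of the following
estimator.\footnote{This is Algorithm 2 of \cite{KW18}. The listing there has
$n/L$ for the number of windows and ``non-increasing'' for the order of sorting.
As in the proof given there, we use all $p/L$ windows and keep the smaller half.}

\begin{algorithm}[H]
\caption{Greedy Variance Estimator of Kennedy and Ward}
\begin{algorithmic}[1]
\State For $j=1,\dots,2k$, form the energy $S_j=\|Z_j^Ty\|^2/L$.
\State Sort the energies and return $\hs^2=\min_J\bar S_J$.
\end{algorithmic}
\end{algorithm}

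Since $Z_j^Ty\sim\N(Z_j^TX\beta,\sigma^2I_L)$, the expected energies are
\[
\mu_j:=\E S_j=\sigma^2+\frac{a_j}{L},\qquad\text{where } a_j:=\|Z_j^TX\beta\|^2 .
\]
We shall compare $\hs\ge0$ with the deterministic number $\tau>0$ defined by
\begin{equation}\label{eq:tau}
\tau^2:=\min_J\bar\mu_J=\sigma^2+\frac1L\min_J\bar a_J .
\end{equation}

\section{The Error Bound -- The Orthonormal Case}

If $X$ is a square orthonormal matrix, then $a_j=0$ for each window that misses
$\Omega_\beta$. When at least half of the windows do so, $\tau$ equals $\sigma$.
Concentration around $\tau$ therefore gives the first result of Kennedy and Ward
directly.

\begin{theorem}[{\cite[Theorem 1]{KW18}}]\label{thm:orth}
Let $X\in\R^{p\times p}$ be orthonormal and let $\beta$ be $s$-sparse. If
$L\ge\log^3p$ and $s\le p/(2L)$, then $|\hs^2-\sigma^2|\le6\sigma^2/\log p$ with
probability at least $1-2/p$.
\end{theorem}

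\section{The Error Bound -- RIP Design Matrix}

For a general design, some signal leaks into the windows that miss
$\Omega_\beta$, so $\tau$ may exceed $\sigma$. The first term in the main theorem
bounds $\tau^2-\sigma^2$. The others bound $|\hs^2-\tau^2|$.

\begin{theorem}[{\cite[Theorem 3]{KW18}}]\label{thm:main}
Let $X$ have the RIP of order $s$ and level $\delta>0$, and let $\beta$ be
$s$-sparse. If $\log^3p\le L\le n$ and $2L\le s\le n/(2L)$, then with probability
at least $1-4/p$,
\begin{equation}\label{eq:main}
|\hs^2-\sigma^2|\le\frac{2\delta\|\beta\|^2}{L}+\frac{5\sigma^2}{\log p}
+\frac1L\max\Bigl(4\sigma^2\log p,\;8\sqrt\delta\,\sigma\|\beta\|\sqrt{\log p}\Bigr).
\end{equation}
\end{theorem}

The complete proof consists of Appendix~\ref{app:ingredients} and
Section~\ref{app:main}.

\begin{remark}
The proof gives $2\sqrt2$ in place of $5$. It also gives a bound in which $p$
does not appear, and which does not need $L\ge\log^3p$: for every $t>0$, with
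probability at least $1-4e^{-t}$,
\[
\sigma-\sigma\sqrt{2t/L}\;\le\;\hs\;\le\;
\sqrt{\sigma^2+2\delta\|\beta\|^2/L}+\sigma\sqrt{2t/L}.
\]
\end{remark}

In \cite{KW18}, the second entry of the maximum in \eqref{eq:main} is printed
with $\|\beta\|^2$ instead of $\|\beta\|$. This is a misprint. The proof there
carries $\|\beta\|$ until its last line, and only the first power is consistent
with rescaling $(\beta,\sigma)$. The next statement, which plays no part in the
proof of Theorem~\ref{thm:main}, shows that our method covers even the printed
form unless $\delta$ is near $1$ or larger, and that the printed form is false in
general.

\begin{proposition}\label{prop:printed}
Replace $\|\beta\|$ by $\|\beta\|^2$ inside the maximum in \eqref{eq:main}. Then
Theorem~\ref{thm:main} remains true if $\|\beta\|\ge1$ or
$\delta\le1-2/\sqrt{\log p}$, but it fails in some cases with $\delta<1$.
\end{proposition}

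\section{Future Work}

Our concentration argument uses the exact Gaussian law of $Z_j^Ty$. It would be
useful to have an equally short argument for subgaussian noise, and for the
faster variant of the estimator in \cite{KW18}, which uses $X_{\Omega_j}$ in place
of $Z_j$.

\appendix

\section{Proof Ingredients}\label{app:ingredients}

\begin{proposition}\label{prop:conc}
For every $X$, every $\beta$ and every $h>0$,
\[
\P\bigl[\,|\hs-\tau|>h\,\bigr]\le4e^{-Lh^2/(2\sigma^2)}.
\]
\end{proposition}

\begin{proof}
Rescale so that $\sigma=1$. Fix $\theta>0$ and put
$Y_j=\frac L2(\theta-1)(S_j/\theta-\mu_j)$. The vector $z=Z_j^Ty$ has law
$\N(m,I_L)$ with $m=Z_j^TX\beta$, and we have $LS_j=\|z\|^2$ and
$L\mu_j=L+\|m\|^2$. The density of $\N(\theta m,\theta I_L)$ divided by that of
$\N(m,I_L)$, evaluated at $z$, is
\[
\theta^{-L/2}\exp\Bigl(\frac{\theta-1}{2}
\Bigl(\frac{\|z\|^2}{\theta}-\|m\|^2\Bigr)\Bigr).
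\]
This ratio has mean $1$, and it is at least $e^{Y_j}$ because
$\log\theta\le\theta-1$. By convexity of the exponential,
\[
\E\max_Je^{\bar Y_J}\le\E\,\frac1k\sum_{j=1}^{2k}e^{Y_j}\le2 .
\]
So by Markov's inequality, with probability at least $1-2e^{-Lh^2/2}$,
\[
(\theta-1)\bigl(\bar S_J/\theta-\bar\mu_J\bigr)\le h^2\qquad\text{for all }J.
\]
Taking $\theta=1+h/\tau$ and the $J$ that minimizes $\bar\mu_J$ gives
$\hs^2\le\bar S_J\le\theta(\tau^2+h\tau)=(\tau+h)^2$. If $h<\tau$, taking
$\theta=1-h/\tau$ and the $J$ that minimizes $\bar S_J$ gives
$\hs^2\ge\theta(\bar\mu_J-h\tau)\ge(\tau-h)^2$. If $h\ge\tau$, the bound
$\hs\ge\tau-h$ is automatic. Adding the two failure probabilities proves the
claim.
\end{proof}

\begin{proposition}\label{prop:pair}
Let $X$ have the RIP of order $s\ge2L$ and level $\delta$, and let $\beta$ be
$s$-sparse. If $\Omega_i$ and $\Omega_j$ are distinct windows that miss
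$\Omega_\beta$, then $a_i+a_j\le4\delta\|\beta\|^2$.
\end{proposition}

\begin{proof}
We may take $\|\beta\|=1$. Put $u=X\beta$. Since $a_i,a_j\le\|u\|^2\le1+\delta$, we
may also assume $\delta<1$, so that every window has rank $L$. For
$\ell\in\{i,j\}$, write the projection of $u$ onto the range of $X_{\Omega_\ell}$
as $Xv_\ell$, with $v_\ell$ supported in $\Omega_\ell$. Then
$a_\ell=\|Xv_\ell\|^2=\langle u,Xv_\ell\rangle$. Set $A=a_i+a_j$ and
$W=\frac12(\|v_i\|^2+\|v_j\|^2)$.

As $s\le2(s-L)$, the vector $\beta$ is a sum of two $(s-L)$-sparse vectors with
disjoint supports. If $w$ is either of them, the vectors $w\pm v_\ell/2$ are
$s$-sparse and $w\perp v_\ell$. Hence
\[
\langle Xw,Xv_\ell\rangle
=\tfrac12\|X(w+v_\ell/2)\|^2-\tfrac12\|X(w-v_\ell/2)\|^2
\le\delta\bigl(\|w\|^2+\|v_\ell\|^2/4\bigr).
\]
Summing over both $w$ and both $\ell$ gives
\begin{equation}\label{eq:first}
A\le2\delta+\delta W .
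\end{equation}
The vector $v_i-v_j$ is also $s$-sparse, and its squared norm is $2W$. By the RIP
and Pythagoras,
\begin{equation}\label{eq:second}
(1-\delta)W\le\tfrac12\|Xv_i-Xv_j\|^2
\le\|u-Xv_i\|^2+\|u-Xv_j\|^2\le2(1+\delta)-A .
\end{equation}
Now $A\le4\delta$ follows from \eqref{eq:first} if $W\le2$, and from
\eqref{eq:second} if $W\ge2$.
\end{proof}

\begin{remark}
The second window is needed only because the RIP has order $s$. With order
$s+L$, which the argument of \cite{KW18} uses, a standard application of
Pythagoras replaces the whole second paragraph of the proof:
$a_j=\|X\beta\|^2-\|X(\beta-v_j)\|^2\le2\delta\|\beta\|^2$.
\end{remark}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:orth}}

At most $s\le k$ windows meet $\Omega_\beta$, so $\tau=\sigma$ by \eqref{eq:tau}.
Apply Proposition~\ref{prop:conc} with $h=2\sigma/\log p$. Outside an event of
probability $4/p^2\le2/p$, we get $|\hs^2-\sigma^2|\le2\sigma h+h^2$, which is at
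most $6\sigma^2/\log p$ when $p\ge8$. The only smaller even $p$ compatible with
$\log^3p\le L\le p/2$ is $p=2$, and then there is nothing to prove. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $b=\|\beta\|\sqrt{2\delta/L}$ and $h=\sigma\sqrt{2\log(p)/L}$. Since
$2\le s\le k$, some set $J$ consists of $k\ge2$ windows that miss $\Omega_\beta$.
Averaging Proposition~\ref{prop:pair} over the pairs in $J$ gives
$\bar a_J\le2\delta\|\beta\|^2$. By \eqref{eq:tau}, therefore,
$0\le\tau^2-\sigma^2\le b^2$, and in particular $\tau\le\sigma+b$.

By Proposition~\ref{prop:conc}, we have $|\hs-\tau|\le h$ with probability at
least $1-4/p$. On this event,
\begin{equation}\label{eq:final}
|\hs^2-\sigma^2|\le b^2+2\tau h+h^2\le b^2+2\sigma h+(h^2+2bh).
\end{equation}
This implies \eqref{eq:main} term by term: $2\sigma h\le2\sqrt2\,\sigma^2/\log p$
because $L\ge\log^3p$, and $h^2+2bh$ is at most $\max(2h^2,4bh)$, which is the
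last term of \eqref{eq:main}. \qed

\subsection{Proof of Proposition \ref{prop:printed}}

The case $\|\beta\|\ge1$ is immediate from \eqref{eq:main}. Suppose that
$\delta\le1-2/\sqrt{\log p}$. In the proof of Proposition~\ref{prop:pair}, use
$(1+\delta)u/2$ instead of $u$ in \eqref{eq:second}. This gives
$(1-\delta)W\le\frac12(1+\delta)^3-\delta A$. Eliminating $W$ with
\eqref{eq:first}, we find
\[
(1-\delta+\delta^2)(4\delta-A)\ge\tfrac12\delta(1-\delta)^2(3-\delta),
\]
so $4\delta-A\ge\delta(1-\delta)^2\ge4\delta/\log p$. Hence \eqref{eq:final} holds
with $b^2=(1-1/\log p)\,2\delta\|\beta\|^2/L$. Using
$2bh\le b^2/\log p+h^2\log p$ and $h^2\log p\le2\sigma^2/\log p$, we obtain
\[
|\hs^2-\sigma^2|\le\frac{2\delta\|\beta\|^2}{L}
+\frac{(2+2\sqrt2)\sigma^2}{\log p}+\frac{2\sigma^2\log p}{L}.
\]
This implies \eqref{eq:main} whatever the second entry of the maximum is.

For the counterexample, fix $L\ge3$ with $L\ge\log^3(4L^2)$, and take $n=p=4L^2$
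and $s=2L$. For $0<\delta<1$, let $X$ be the positive square root of
$(1-\delta)I+(\delta/L)\one\one^T$, where $\one$ is the all-ones vector. By
Cauchy--Schwarz, $X$ has the RIP of order $s$ and level $\delta$. Let
$\one_\Omega$ denote the indicator vector of $\Omega$, and for $M>0$ set
\[
\sigma=M^{-2},\qquad \beta=\frac{\one_{\Omega_1\cup\Omega_2}}{M\sqrt{2L}}.
\]
Then $\|\beta\|=M\sigma$ and $\|\beta\|^2=\sigma$. The printed bound would
therefore imply $L\hs^2/\sigma^2\le2M^2+C$, where $C>0$ depends only on $L$. Fix
$M>C$.

Each $e_j=X\one_{\Omega_j}/\sqrt L$ is a unit vector in the range of
$X_{\Omega_j}$, and $X\beta=M\sigma(e_1+e_2)/\sqrt2$. As $\delta\to1$, every $e_j$
tends to $\one/\sqrt p$. So for each value of $\eta$,
\[
\frac{L\hs^2}{\sigma^2}\ge\min_j\frac{\langle y,e_j\rangle^2}{\sigma^2}
\longrightarrow(\sqrt2M+g)^2,
\qquad g:=\frac{\langle\eta,\one\rangle}{\sigma\sqrt p}\sim\N(0,1).
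\]
The limit exceeds $2M^2+C$ when $g>1$, and $\P[g>1]>0.15>4/p$. By Fatou's lemma,
the printed bound fails with probability greater than $4/p$ once $\delta$ is close
enough to $1$. \qed

\end{document}
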